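# A short proof of the limit theorems for extremile-based cost frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Gijbels (2011) established that the empirical extremile-based cost frontier of a fixed order $\gamma\in(0,1/2]$ is strongly consistent and asymptotically normal when the data have compact support. They also obtained a Gaussian limit for the associated process, on any set of outputs $y$ where $\mathbb P(Y\ge y)$ stays away from zero. We give a short proof of this theorem from one fourth moment inequality, obtained by reflecting random signs one coordinate at a time. No Glivenko–Cantelli or Donsker theorem is assumed, and neither entropy nor chaining is used. Only the input has to be bounded, and the distribution may have atoms.

*Key words*: cost function, extremile, reflection principle, weak convergence.

## 1 Introduction

Efficiency analysis compares the input $X\in\mathbb R_+$ spent by a firm with the least input that would deliver its outputs $Y\in\mathbb R_+^q$. Under free disposability, this least input is the left endpoint $\varphi(y)$ of the distribution of $X$ given $Y\ge y$, where inequalities between vectors are componentwise. From independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, it is estimated by the free disposal hull (FDH) estimator of Deprins *et al.* (1984),
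$$\hat\varphi(y)=\min\{X_i:\ Y_i\ge y\}.$$

One outlier can displace $\hat\varphi$, and this has led to the study of partial frontiers. Cazals *et al.* (2002) used the expected minimum of $m$ draws from the conditional distribution, and Aragon *et al.* (2005) used its quantiles. Daouia and Gijbels (2011) used its extremiles, which amounts to allowing any real $m\ge1$. Their main result, Theorem 1 below, is a pointwise and functional central limit theorem for the empirical extremile frontier.

Their proof refers to Theorem 3.1 and Appendix B of Cazals *et al.* (2002), and asserts that the arguments given there for integer $m$ carry over. The shortest complete route we know of is to apply the functional delta method to the empirical process indexed by the orthants of $\mathbb R^{q+1}$ (see van der Vaart 1998, Chapters 19 and 20). The difficulty then lies in the Donsker theorem for that process. This is usually proved by an entropy bound followed by chaining, or by the multiparameter fluctuation inequalities of Bickel and Wichura (1971), which Sintes Blanc (1985) extended to discontinuous marginals. Marckert (2008) has an elementary proof in dimension one, but here the dimension is at least two.

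In this paper we replace that theory with a single inequality. On a set of probability $\pi$, the supremum of the empirical process over orthants has a fourth moment of order at most $\pi^2+\pi/n$. Applied to the whole space, this gives strong consistency and disposes of the nonlinear remainder. Applied to the slabs of one fixed grid, it gives tightness. What is left is the mean value theorem for $u\mapsto u^m$, which treats all real $m\ge1$ alike. The only limit theorems we quote are the finite-dimensional central limit theorem and general facts on weak convergence.

The ingredients are classical, and we claim only their assembly into a short proof. The reflection is Lévy's inequality for vector-valued sums (see Ledoux and Talagrand 1991, Chapter 2). Maximal inequalities for multi-indexed sums, and the device of handling one coordinate at a time, go back to Wichura (1969) and Cairoli (1970). The symmetrization is the usual one (van der Vaart and Wellner 1996, Section 2.3). Summing a maximal inequality over small blocks is the standard way to prove tightness for random walks (Billingsley 1968). The linear term is the one found by Cazals *et al.* (2002), and our expansion is the delta method carried out by hand.

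Section 2 defines the cost function and Section 3 proves the inequality. Section 4 derives the main theorem, together with the companion result for orders tending to zero. Section 5 contains closing remarks.

## 2 The extremile-based cost function

We assume throughout that $0\le X\le M$ for a constant $M$, which is the case if $(X,Y)$ has compact support. Put $d=q+1$, $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$. Define
$$H(x,y)=\mathbb P(X\ge x,\,Y\ge y),\qquad p(y)=H(0,y)=\mathbb P(Y\ge y),$$
and let $S(x,y)=H(x,y)/p(y)$ when $p(y)>0$. We use the convention $0^0=1$.

**Definition 1.** *For $\gamma\in(0,1/2]$, let $m=s(\gamma)=\log(1/2)/\log(1-\gamma)\ge1$. The extremile-based cost function of order $\gamma$ is*
$$\xi_\gamma(y)=\int_0^M S(x,y)^m\,dx. \tag{1}$$

Replacing $X\ge x$ by $X>x$ changes the integrand at only countably many points. So (1) is the expression from which Daouia and Gijbels (2011) build their estimator.

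They introduce $\xi_\gamma(y)$ as the weighted moment $\mathbb E[mX\bar F_y(X)^{m-1}\mid Y\ge y]$, where $\bar F_y(x)=\mathbb P(X>x\mid Y\ge y)$. If $\bar F_y$ is continuous, this equals (1). Indeed $\bar F_y(X)$ is then conditionally uniform, so that
$$\mathbb E[m\bar F_y(X)^{m-1}\mathbf 1(X>x)\mid Y\ge y]=\bar F_y(x)^m,$$
and we integrate in $x$. With atoms the two expressions can differ: for $X\equiv1$ and $m>1$, the moment is $0$, whereas (1) and its estimator are $1$. Their theorem, which allows atoms, is therefore to be read with (1).

## 3 A maximal inequality

Write $\|\cdot\|$ for the supremum norm. For a Borel set $B\subset\mathbb R^d$, let
$$G_n^B(z)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\mathbf 1(Z_i\in B,\,Z_i\ge z)-\mathbb P(Z\in B,\,Z\ge z)\big\},\qquad z\in\mathbb R^d,$$
and let $G_n=G_n^{\mathbb R^d}$. These functions are continuous along sequences increasing to $z$. Their suprema can thus be taken over rational $z$ and are measurable.

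**Proposition 1.** *Let $\kappa=48\cdot2^d$. For any distribution of $Z$ and any Borel set $B$,*
$$\mathbb E\|G_n^B\|^4\le\kappa\,\pi_B\,(\pi_B+1/n),\qquad\text{where }\pi_B=\mathbb P(Z\in B).$$

*Proof.* Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, independent of the data. For fixed $v_1,\dots,v_N$ in a normed space and $R_k=\sum_{i\le k}\sigma_iv_i$, we have
$$\mathbb P\Big(\max_{k\le N}\|R_k\|>t\Big)\le2\,\mathbb P(\|R_N\|>t),\qquad t>0. \tag{2}$$
To see this, reverse all the signs after the first $k$ with $\|R_k\|>t$. This is an involution of the event on the left. The two values of $R_N$ that it matches have average $R_k$, so at least one of them has norm greater than $t$.

Now fix points $z_1,\dots,z_N\in\mathbb R^d$, and denote coordinates by superscripts. Set $A_0=|\sum_i\sigma_i|$ and
$$A_j=\sup_{u\in\mathbb R^j}\Big|\sum_{i=1}^N\sigma_i\mathbf 1(z_i^1\ge u^1,\dots,z_i^j\ge u^j)\Big|,\qquad 1\le j\le d.$$
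For a given $j$, label the points so that $z_1^j\ge\dots\ge z_N^j$. The condition $z_i^j\ge u^j$ then selects an initial segment of the indices. Take $v_i$ to be the indicator of the first $j-1$ conditions, viewed as a function of $(u^1,\dots,u^{j-1})$; for $j=1$ it is the constant $1$. Then $A_j\le\max_k\|R_k\|$ and $A_{j-1}=\|R_N\|$. Integrating (2) against $4t^3dt$ gives $\mathbb EA_j^4\le2\,\mathbb EA_{j-1}^4$. Hence
$$\mathbb EA_d^4\le2^d\,\mathbb EA_0^4\le3\cdot2^dN^2. \tag{3}$$

Finally, let $f_i(z)=\mathbf 1(Z_i\in B,\,Z_i\ge z)$, and let $(f_i')$ be an independent copy of $(f_i)$. By Jensen's inequality, the symmetry of $f_i-f_i'$ and the triangle inequality,
$$n^2\,\mathbb E\|G_n^B\|^4\le\mathbb E\Big\|\sum_i(f_i-f_i')\Big\|^4=\mathbb E\Big\|\sum_i\sigma_i(f_i-f_i')\Big\|^4\le16\,\mathbb E\Big\|\sum_i\sigma_if_i\Big\|^4.$$
Conditionally on the data, apply (3) to the $N$ observations lying in $B$. Since $N$ is binomial, $\mathbb EN^2\le n^2\pi_B^2+n\pi_B$, and the result follows. $\square$

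We use the standard description of weak convergence in the space $\ell^\infty(\mathcal T)$ of bounded functions on a set $\mathcal T$ (van der Vaart 1998, Theorem 18.14). A sequence of processes converges in distribution to a tight limit if the following two conditions hold.

(a) Its finite-dimensional distributions converge.

(b) For all $\varepsilon,\eta>0$ there is a finite partition of $\mathcal T$ such that, in the limit superior, the largest oscillation of the process over a cell is at least $\varepsilon$ with outer probability at most $\eta$.

The next statement is the classical multivariate Glivenko–Cantelli and Donsker theorem, which now takes a few lines. Let $\mathbb D$ be the closed subspace of Borel functions in $\ell^\infty(\mathbb R^d)$.

**Proposition 2.** *We have $\|G_n\|=O_p(1)$ and $\|G_n\|/\sqrt n\to0$ almost surely. Moreover, $G_n$ converges in distribution in $\mathbb D$ to a tight limit.*

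*Proof.* Taking $B=\mathbb R^d$ gives $\mathbb E\|G_n\|^4\le2\kappa$. Thus $\|G_n\|=O_p(1)$. Also $\sum_n\|G_n\|^4/n^2$ has finite mean, so its terms tend to zero almost surely.

Condition (a) is the central limit theorem. For (b), fix $\delta\in(0,1)$ and cut the $j$th axis at the quantiles of $Z^j$ of orders $\delta,2\delta,\ldots<1$. This partitions the axis into finitely many cut points and open intervals $I$, with $\mathbb P(Z^j\in I)\le\delta$. Call each set $\{z:z^j\in I\}$ a *slab*, and take as cells the products of these $d$ partitions.

Suppose that $z$ and $z'$ lie in one cell and differ only in coordinate $j$. Their $j$th coordinates then lie in a common open interval $I$. The indicators $\mathbf 1(Z\ge z)$ and $\mathbf 1(Z\ge z')$ agree unless $Z$ belongs to the corresponding slab $B$, so
$$G_n(z)-G_n(z')=G_n^B(z)-G_n^B(z').$$
Changing one coordinate at a time, we see that the oscillation of $G_n$ over any cell is at most $2d\max_B\|G_n^B\|$, where $B$ ranges over the slabs. The slabs in each direction are disjoint, so Proposition 1 yields
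$$\mathbb E\max_B\|G_n^B\|^4\le\kappa\sum_B\pi_B(\delta+1/n)\le\kappa d\,(\delta+1/n).$$
For small $\delta$, Markov's inequality gives (b). As $G_n$ takes its values in the closed set $\mathbb D$, so does its limit, and the convergence holds in $\mathbb D$. $\square$

## 4 Nonparametric estimation

Let $\hat H$ and $\hat p$ be the empirical versions of $H$ and $p$, so that $G_n=\sqrt n(\hat H-H)$. Put $\hat S=\hat H/\hat p$, with $\hat S=0$ where $\hat p=0$. The estimator of Daouia and Gijbels (2011) is
$$\hat\xi_\gamma(y)=\int_0^M\hat S(x,y)^m\,dx.$$
Its limit is described by the function
$$\mathbb S_\gamma(y,Y,X)=\frac{m}{p(y)^m}\int_0^\infty\mathbb P(X>x,Y\ge y)^{m-1}\,\mathbf 1(X>x,Y\ge y)\,dx-\frac{m\,\xi_\gamma(y)}{p(y)}\,\mathbf 1(Y\ge y).$$

**Theorem 1.** *Suppose that $X$ is bounded, and fix $\gamma\in(0,1/2]$.*

*(i) If $p(y)>0$, then $\hat\xi_\gamma(y)\to\xi_\gamma(y)$ almost surely, and $\sqrt n(\hat\xi_\gamma(y)-\xi_\gamma(y))$ converges in distribution to a centred normal law with variance $\mathbb E[\mathbb S_\gamma(y,Y,X)^2]$.*

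*(ii) If $\mathcal Y\subset\mathbb R_+^q$ satisfies $c:=\inf_{y\in\mathcal Y}p(y)>0$, then $\hat\xi_\gamma\to\xi_\gamma$ uniformly on $\mathcal Y$ almost surely. Moreover, $\sqrt n(\hat\xi_\gamma-\xi_\gamma)$ converges in distribution in $\ell^\infty(\mathcal Y)$ to a tight centred Gaussian process with covariance*
$$\Sigma(y,y')=\mathbb E\big[\mathbb S_\gamma(y,Y,X)\,\mathbb S_\gamma(y',Y,X)\big].$$

*Proof.* Part (i) is the case $\mathcal Y=\{y\}$ of part (ii). Let $(x,y)$ range over $[0,M]\times\mathcal Y$. From $\hat H=\hat S\hat p$ and $H=Sp$ we get the identity
$$\sqrt n\,(\hat S-S)=\frac{G_n(x,y)-\hat S\,G_n(0,y)}{p(y)}. \tag{4}$$
Hence $|\hat S-S|\le\eta_n:=2\|G_n\|/(c\sqrt n)$, and $\eta_n\to0$ almost surely by Proposition 2. Since $|\hat\xi_\gamma-\xi_\gamma|\le mM\eta_n$, uniform consistency follows.

By (4) and the mean value theorem, there is $\tilde S$ between $S$ and $\hat S$ such that
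$$\sqrt n\,(\hat S^m-S^m)=\frac m{p(y)}\,\tilde S^{m-1}\big\{G_n(x,y)-\hat S\,G_n(0,y)\big\}. \tag{5}$$
Let $\omega$ be the modulus of continuity of $u\mapsto u^{m-1}$ on $[0,1]$. Replacing $\tilde S$ and $\hat S$ by $S$ changes the right side of (5) by at most $(m/c)\{2\omega(\eta_n)+\eta_n\}\|G_n\|$, which is $o_p(1)$. Integrating in $x$, we obtain
$$\sup_{y\in\mathcal Y}\big|\sqrt n(\hat\xi_\gamma(y)-\xi_\gamma(y))-(TG_n)(y)\big|=o_p(1), \tag{6}$$
where
$$(Tg)(y)=\frac m{p(y)}\int_0^MS(x,y)^{m-1}\big\{g(x,y)-S(x,y)\,g(0,y)\big\}\,dx.$$

The linear map $T:\mathbb D\to\ell^\infty(\mathcal Y)$ has norm at most $2mM/c$. By Proposition 2 and the continuous mapping theorem, $TG_n$ converges in distribution to a tight limit. By (6), $\sqrt n(\hat\xi_\gamma-\xi_\gamma)$ has the same limit.

It remains to identify this limit. The map $T$ sends the function $z\mapsto\mathbf 1(Z_i\ge z)$ to $\mathbb S_\gamma(\cdot,Y_i,X_i)$, and it sends $H$ to $0$. Therefore
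$$(TG_n)(y)=\frac1{\sqrt n}\sum_{i=1}^n\mathbb S_\gamma(y,Y_i,X_i).$$
The summands are bounded, and by Fubini's theorem their mean is $(TH)(y)=0$. The central limit theorem shows that the limit is centred Gaussian with covariance $\Sigma$. $\square$

Daouia and Gijbels (2011, Theorem 2) also show that the estimator inherits the limit law of the FDH estimator when $\gamma$ decreases fast enough with $n$. We include this result for completeness. The comparison with $\hat\varphi$ is theirs; bounding the integral directly saves a factor $n$ in their estimate. Write $N_y=n\hat p(y)$.

**Theorem 2.** *Suppose that $X$ is bounded, that $p(y)>0$, and that $a_n^{-1}(\hat\varphi(y)-\varphi(y))$ converges in distribution to a law $W$ for some constants $a_n>0$. Let $C>0$, and let $\beta>0$ satisfy $a_nn^\beta\to\infty$. Assume that, for large $n$, the orders $\gamma_n\in(0,1/2]$ satisfy*
$$\gamma_n\le1-\Big(1-\frac1{N_y}\Big)^{\frac{\log2}{(\beta+1)\log(Cn)}}\qquad\text{or}\qquad\gamma_n\le1-\exp\Big\{-\frac{(1+o(1))\log2}{(\beta+1)\,np(y)\log(Cn)}\Big\}.$$
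*Then $a_n^{-1}(\hat\xi_{\gamma_n}(y)-\varphi(y))$ also converges in distribution to $W$.*

*Proof.* By Proposition 2, $N_y/n\to p(y)$ almost surely, so we may assume that $N_y\ge2$ and $Cn>1$. The function $\hat S(\cdot,y)$ equals $1$ up to $\hat\varphi(y)$ and is at most $1-1/N_y$ beyond it. With $m_n=s(\gamma_n)$, this gives
$$0\le\hat\xi_{\gamma_n}(y)-\hat\varphi(y)\le M(1-1/N_y)^{m_n}\le Me^{-m_n/N_y}.$$
The first condition on $\gamma_n$ is equivalent to $(1-1/N_y)^{m_n}\le(Cn)^{-(\beta+1)}$. The second gives $m_n/N_y\ge(1+o(1))(\beta+1)\log(Cn)$. In either case the difference is at most $Mn^{-\beta-1+o(1)}=o(a_n)$ almost surely, and Slutsky's lemma concludes. $\square$

## 5 Conclusions

For a bounded input and a fixed order $\gamma\in(0,1/2]$, the limit theory of the empirical extremile frontier follows from Proposition 1 and the identity (4). Each of the $q+1$ coordinates costs one reflection, and hence a factor of two. A thin slab contributes about the square of its probability to the fourth moment, which is why one grid suffices and no chain of finer grids is needed.

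The argument does not require $Y$ to be bounded or the distribution to be continuous. Taking $m=1,2,\dots$ also gives the corresponding results for the expected minimum input frontiers of Cazals *et al.* (2002).
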